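# A SHORT PROOF OF THE SQUARE ROOT LAW FOR THE IDEAL KERNEL HAZARD RATE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the bias and variance formulae of Bagkavos and Patil for the kernel hazard rate estimator whose bandwidth is proportional to the inverse square root of the true hazard rate. These formulae yield a mean square error of order $n^{-8/9}$. The key step is an exact identity which, up to an exponentially small term, writes the bias as the fourth derivative of one explicit integral. The kernel is symmetric, continuous and compactly supported, and the hazard rate is positive with four continuous derivatives on a compact interval. We exclude boundary strips whose width is of the order of the bandwidth, and we assume either a mild lower bound on the hazard rate or truncation to the interval. Examples show that neither restriction can be dropped.

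*Key words and phrases.* Hazard rate, variable bandwidth, square root law, associated kernel, bias identity.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent failure times with density $f$, distribution function $F$ and order statistics $X_{(1)}<\dots<X_{(n)}$. The hazard rate is $\lambda=f/(1-F)$, taken to be zero where $F=1$. Applying the square root law of Abramson (1982) to the kernel estimator of Watson and Leadbetter (1964) gives the *ideal* variable bandwidth estimator

$$\tilde\lambda_n(x|h)=\frac1h\sum_{i=1}^n\frac{\lambda(X_{(i)})^{1/2}}{n-i+1}\,K\!\left(\frac{x-X_{(i)}}{h}\,\lambda(X_{(i)})^{1/2}\right).\tag{1}$$

The main result of Bagkavos and Patil [3, Theorem 2.1] gives the leading terms of its bias and variance, of orders $h^4$ and $(nh)^{-1}$, for a smooth positive hazard rate. Nielsen (2000) had earlier applied the square root law to hazard rates in a counting process setting.

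The difficult part is the bias. It reduces to the same integral as in density estimation, and we know of two ways of evaluating that integral. The first expands the kernel and the bandwidth function to fourth order, multiplies out, and integrates by parts until the unwanted terms cancel. This is the route of [3] and of Giné and Sang (2010, Proposition 2). It is long and uses four derivatives of $K$.

The second, the shortest known to us, is due to McKay (1993) and Jones, McKay and Hu (1994), and is presented by Giné and Sang (2013, Proposition 1). In our notation, one inverts the map $v\mapsto v\lambda(x-v)^{1/2}$ and expands the transformed integrand, Jacobian included, to show that an expansion in $h$ exists. A second expansion, against test functions, then identifies the coefficients, whose form goes back to Hall (1990). This method covers general bandwidth functions and several dimensions. As presented, it needs five derivatives of the bandwidth function, one more than [3] assumes.

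In Section 2 we use neither an inversion nor a series expansion. We write down one function and compute its fourth derivative in two ways. The first computation gives the bias, apart from an exponentially small term. The second gives $h^4$ times an integral whose limit is found by setting $h=0$. This takes four derivatives of $\lambda$ and none of $K$. Section 3 shows by example that the statement in [3] needs the two restrictions we attach to it, one at the boundary and one on distant observations. The only lemma, a moment calculation, is proved in Appendix A.

Two ingredients are borrowed. The repeatedly integrated kernel $P$ below is the Peano, or associated, kernel used for fixed bandwidths by Bretagnolle and Huber (1979); see also Devroye (1987). The lemma is an elementary form of the martingale calculation of Aalen (1978) and Ramlau-Hansen (1983). Our contribution is the exact variable bandwidth identity (8), which we have not met elsewhere, and the proof built on it.

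## 2. Bias and variance of the ideal estimator.

The kernel is assumed to satisfy the following conditions.

**A.1** $\int K(z)\,dz=1$.

**A.2** $K$ is symmetric and continuous.

**A.3** $K$ vanishes outside a bounded interval $(-A,A)$.

These are weaker than the standing conditions of [3], where $K$ is also nonnegative and five times differentiable. For the hazard rate we assume the following.

**B.1** $\lambda$ is positive and has four continuous derivatives on a compact interval $J=[\alpha,\beta]$ with $F(\beta)<1$. Derivatives at the endpoints are one-sided.

**B.2** Either (a) $(1+|u|)^2\lambda(u)$ is bounded away from zero on $\{u:\lambda(u)>0\}$, or (b) the terms with $X_{(i)}\notin J$ are omitted from (1).

In [3], $\lambda$ has four continuous derivatives and is bounded away from zero on an interval $(0,T)$ with $F(T)<1$. By continuity, B.1 then holds with $\alpha=0$ and some $\beta>T$. If the smoothness extends across the origin, it holds with some $\alpha<0$. Condition B.2 makes explicit the supposition in [3] that distant observations play no role. Its alternative (b) asks nothing further of $\lambda$.

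**Theorem 2.1.** *Assume A.1–A.3, B.1 and B.2, and let $h\to0$ and $nh\to\infty$. There is a constant $c$ such that, uniformly in $x\in J_h=(\alpha+ch,\beta-ch)$,*

$$\mathbb E\{\tilde\lambda_n(x|h)\}=\lambda(x)+g(x)h^4\int z^4K(z)\,dz+o(h^4),\tag{2}$$

$$\operatorname{Var}\{\tilde\lambda_n(x|h)\}=\frac1{nh}\,\frac{\lambda(x)^{3/2}}{1-F(x)}\int K^2(z)\,dz+o\big((nh)^{-1}\big),\tag{3}$$

*where*

$$g=\frac1{24}\Big(\frac1\lambda\Big)^{(4)}=\frac{24(\lambda')^4-36(\lambda')^2\lambda''\lambda+6(\lambda'')^2\lambda^2+8\lambda'\lambda'''\lambda^2-\lambda^{(4)}\lambda^3}{24\lambda^5}.$$

*In particular, when $\beta>T$, both formulae hold uniformly on $(0,T)$ if $\alpha<0$, and uniformly on $(ch,T)$ if $\alpha=0$.*

The second term of the numerator is misprinted in [3], with $(\lambda'')^2$ for $\lambda''$. The form above agrees with Giné and Sang (2010).

*Proof.* We localize the sum, separate its random part, and then evaluate the integral that remains. Throughout, write

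$$a=\lambda^{1/2},\qquad w=w(x,u)=|x-u|\,a(u)/h .$$

*Localization.* Let $U=\{\lambda>0\}$ in case (a) and $U=J$ in case (b), so that only observations in $U$ contribute to (1). In both cases there is $\kappa>0$ with $a(u)\ge\kappa/(1+|x-u|)$ for $x\in J$ and $u\in U$. Put $c=2A/\kappa$ and take $h\le1/c$. For such $x$ and $u$,

$$|x-u|\ge ch\quad\Longrightarrow\quad w\ge\frac{\kappa c}{1+ch}\ge A.\tag{4}$$

Also $c\,a(x)\ge A$. From now on $x\in J_h$, and all estimates are uniform in $x$. By (4),

$$\tilde\lambda_n(x|h)=\sum_{i=1}^n\frac{H(X_{(i)})}{n-i+1},\qquad H(u)=h^{-1}a(u)K(w)\,\mathbf 1_J(u).$$

The function $H$ is $O(h^{-1})$ and vanishes outside $[x-ch,x+ch]$, so $\int|H|\lambda=O(1)$.

*The random part.* Lemma A.1 gives

$$\tilde\lambda_n(x|h)=\int H\lambda+M-R,\qquad \mathbb EM=0,\qquad R=\int_{X_{(n)}}^\infty H\lambda,\tag{5}$$

and, after the substitution $u=x+hz$,

$$\begin{aligned}nh\,\mathbb EM^2&=\{1+O(n^{-1})\}\int_{-c}^c\frac{\lambda(x+hz)^2}{1-F(x+hz)}\,K^2\big(za(x+hz)\big)\,dz\\&=\frac{\lambda(x)^{3/2}}{1-F(x)}\int K^2+o(1).\end{aligned}\tag{6}$$

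The last step is uniform continuity. The term $R$ is bounded, and it is zero unless $X_{(n)}<\beta$. Hence $(\mathbb ER^2)^{1/2}=O(F(\beta)^{n/2})$. Since eventually $1/n\le h\le1$, this is both $o(h^4)$ and $o((nh)^{-1/2})$. Thus (5) and (6) prove (3), and they show that

$$\mathbb E\{\tilde\lambda_n(x|h)\}=\int H\lambda+o(h^4).\tag{7}$$

*The bias.* Let

$$P(z)=\frac16\int_z^\infty(y-z)^3K(y)\,dy .$$

This function vanishes for $z\ge A$, and by A.1 and A.2,

$$P^{(4)}=K,\qquad P'''(0)=-\frac12,\qquad 2\int_0^\infty P(z)\,dz=\frac1{24}\int y^4K(y)\,dy .$$

We compute in two ways the fourth derivative of

$$\Psi(x)=h^3\int_\alpha^\beta\frac{P(w)}{a(u)}\,du .$$

First split the integral at $u=x$ and apply Leibniz's rule. We have $\partial w/\partial x=a(u)/h$ on the left piece and $\partial w/\partial x=-a(u)/h$ on the right. The two endpoint terms cancel at the first and third differentiations, and add at the second and fourth:

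$$\begin{aligned}
\Psi'(x)&=h^2\Big(\int_\alpha^x-\int_x^\beta\Big)P'(w)\,du,\\
\Psi''(x)&=h\int_\alpha^\beta a(u)P''(w)\,du+2h^2P'(0),\\
\Psi'''(x)&=\Big(\int_\alpha^x-\int_x^\beta\Big)a(u)^2P'''(w)\,du,\\
\Psi^{(4)}(x)&=h^{-1}\int_\alpha^\beta a(u)^3K(w)\,du+2a(x)^2P'''(0).
\end{aligned}$$

The last line is the exact identity

$$\Psi^{(4)}(x)=\int H\lambda-\lambda(x).\tag{8}$$

Second, substitute $u=x+hz$ before differentiating. By (4),

$$\Psi(x)=h^4\int_{-c}^cQ(x+hz,z)\,dz,\qquad Q(u,z)=\frac{P(|z|a(u))}{a(u)} .$$

Both $P$ and $a$ have four continuous derivatives, and $a>0$ on $J$. So $Q$ and its first four derivatives in $u$ are uniformly continuous on $J\times[-c,c]$. Therefore

$$h^{-4}\Psi^{(4)}(x)=\int_{-c}^c\partial_u^4Q(x+hz,z)\,dz=\frac{d^4}{dx^4}\int_{-c}^cQ(x,z)\,dz+o(1).\tag{9}$$

Finally, since $c\,a(x)\ge A$,

$$\int_{-c}^cQ(x,z)\,dz=\frac2{a(x)^2}\int_0^\infty P(z)\,dz=\frac1{24\lambda(x)}\int y^4K(y)\,dy .$$

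Together with (7)–(9), this proves (2). □

**Remark 2.1.** Under the conditions of Theorem 2.1, the mean square error is $O(h^8+(nh)^{-1})$ uniformly on $J_h$. For $h$ of exact order $n^{-1/9}$, this is $O(n^{-8/9})$.

**Remark 2.2.** The proof shows where the square root enters. For a general smooth bandwidth $h/a(u)$, one would take $\Psi(x)=h^3\int\lambda(u)a(u)^{-3}P(w)\,du$. The endpoint term in $\Psi''$ is then $2h^2P'(0)\lambda(x)/a(x)^2$. The choice $a=\lambda^{1/2}$ makes it constant, so the next differentiation removes it.

**Remark 2.3.** Although the theorem of [3] does not require it, "continuous" in A.2 can be weakened to "bounded and measurable". Choose kernels $K_m$ satisfying A.1–A.3 with $K_m\to K$ in $L^2$, and let $H_m$ correspond to $K_m$. For small $h$, the map $z\mapsto za(x+hz)$ has derivative at least $\frac12\min_Ja$ on $[-c,c]$, so it may be used as a change of variable. For a continuous kernel, the chain rule gives

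$$|\partial_u^4Q(u,z)|\le C\{\|K\|_1+|K(za(u))|\}.$$

Since $Q$ is linear in the kernel, (8) and the first equality in (9) give

$$h^{-4}\Big|\int(H_m-H_l)\lambda\Big|\le C\|K_m-K_l\|_1,$$

with $C$ independent of $x,h,m,l$. Letting $l\to\infty$ replaces $H_l,K_l$ by $H,K$. Likewise, the integral in (6) changes by at most $C\|K_m^2-K^2\|_1$ when $K$ is replaced by $K_m$. Now let $h\to0$ and then $m\to\infty$. The other steps use only the boundedness of $K$.

## 3. Examples.

The following hazard rates are smooth on $[0,\infty)$ and bounded away from zero on $(0,T)$, as required in [3]. In both examples, $K$ is a nonnegative kernel satisfying A.1–A.3, $h\to0$ and $nh\to\infty$.

**Example 3.1 (The boundary).** Let $\lambda=1$ on $[0,\infty)$ and $\lambda=0$ elsewhere. At $x=h^2$, Lemma A.1 gives

$$\mathbb E\{\tilde\lambda_n(x|h)\}=\int_{-h}^\infty K(z)\,dz+o(1)\longrightarrow\frac12 .$$

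So (2) does not hold uniformly on all of $(0,T)$, and a strip at the origin must be excluded.

**Example 3.2 (Distant observations).** This is a hazard rate version of the nonlocality found for densities by Terrell and Scott (1992); see also Hall, Hu and Marron (1995). Let $\lambda(u)=(u-2)^2$ for $u\ge0$, and take $T=1$ and $J=[0,3/2]$. Keep all the terms of (1), and fix $x\in(0,1)$.

By case (b) of Theorem 2.1, the observations in $J$ contribute $\lambda(x)+O(h^4)$ to the mean. By Lemma A.1, those in $[3/2,3]$ contribute, up to an exponentially small error,

$$\frac1h\int_{3/2}^3|u-2|^3K\Big(\frac{(u-x)|u-2|}{h}\Big)du=\frac{h^3}{(2-x)^4}\int|v|^3K(v)\,dv+o(h^3).$$

Here we substituted $u=2+hv$ and used that the integrand vanishes for $|v|\ge2A$. All other contributions are nonnegative. The bias is therefore at least a positive multiple of $h^3$, and B.2 cannot be dropped.

## 4. Conclusions.

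Under A.1–A.3, B.1 and B.2, and outside boundary strips of width $O(h)$, the bias formula for the ideal estimator follows from differentiating one integral four times. The variance formula follows from a short martingale calculation. We have not treated the adaptive estimator of [3, Section 3], in which a pilot estimate replaces $\lambda$ in the bandwidth.

## Appendix A. A lemma.

**Lemma A.1 (Equations (5) and (6)).** *Let $H$ be bounded and measurable, and zero outside a compact interval $[\alpha,\beta]$ with $F(\beta)<1$. Then*

$$M=\sum_{i=1}^n\frac{H(X_{(i)})}{n-i+1}-\int_{-\infty}^{X_{(n)}}H\lambda$$

*satisfies*

$$\mathbb EM=0,\qquad \mathbb EM^2=\frac{1+O(n^{-1})}{n}\int\frac{H^2\lambda}{1-F},$$

*where the implied constant depends only on $F(\beta)$.*

*Proof.* Set $X_{(0)}=-\infty$. Fix $i$, and write $s=X_{(i-1)}$, $\xi=X_{(i)}$ and $r=n-i+1$. Let $\mathbb E_i$ denote expectation given $X_{(1)},\dots,X_{(i-1)}$. Conditionally, $\xi$ has survival function $S(u)=\{(1-F(u))/(1-F(s))\}^r$ for $u>s$, and hence density $r\lambda S$. For bounded $\varphi$ vanishing outside $[\alpha,\beta]$, Fubini's theorem gives

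$$\frac1r\,\mathbb E_i\varphi(\xi)=\mathbb E_i\int_s^\xi\varphi\lambda .\tag{10}$$

Put $\Phi(t)=\int_s^tH\lambda$ and $D_i=H(\xi)/r-\Phi(\xi)$, so that $M=\sum_iD_i$. Taking $\varphi=H$, $2H\Phi$ and $H^2$ in (10) gives, in turn,

$$\mathbb E_iD_i=0,\qquad \frac2r\,\mathbb E_i\{H(\xi)\Phi(\xi)\}=\mathbb E_i\{\Phi(\xi)^2\},\qquad \mathbb E_iD_i^2=\frac{\mathbb E_i\{H(\xi)^2\}}{r^2}=\mathbb E_i\int_s^\xi\frac{H^2\lambda}{r}.$$

So the $D_i$ are centred and orthogonal. The count $Y(u)=\#\{j:X_j\ge u\}$ equals $r$ on $(s,\xi]$ and is zero beyond $X_{(n)}$. With the convention $1/0=0$, summing over $i$ yields

$$\mathbb EM^2=\int H(u)^2\lambda(u)\,\mathbb E\{1/Y(u)\}\,du .$$

For $u\le\beta$, the variable $Y=Y(u)$ is binomial with parameters $n$ and $p=1-F(u)\ge1-F(\beta)>0$. For every value of $Y$,

$$\Big|\frac1Y-\frac1{Y+1}\Big|\le\frac3{(Y+1)(Y+2)},$$

while the binomial theorem gives

$$\mathbb E\frac1{Y+1}=\frac{1-(1-p)^{n+1}}{(n+1)p},\qquad \mathbb E\frac1{(Y+1)(Y+2)}\le\frac1{(np)^2}.$$

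Hence $\mathbb E(1/Y)=\{1+O(n^{-1})\}/(np)$, uniformly in $u\le\beta$. □
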